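# The Widest Tolerance Window for Split Conformal Prediction Under Adversarial Attacks of Unknown Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction (Split CP) keeps its coverage under a test-time attack if the calibration set is attacked at the same strength, but that strength is rarely known. Qian and Xing (2025) showed that one fixed calibration attack holds coverage within $\pm\beta$ of the target over a window of test strengths whose length is proportional to $\beta$. We ask how far this window can be widened by any procedure that sees $m$ unlabeled attacked inputs and nearly agrees with Split CP on clean data. Under smoothness and moment conditions, the critical sample size is $m_\beta=\beta^{-4}/\log^3(1/\beta)$. (i) For every one-step attack, $O(m_\beta)$ inputs give a window that does not shrink with $\beta$. (ii) This many are necessary whenever the attack leaves the input distribution unchanged to first order, as a plain gradient step against a Bayes-optimal model does. Below the threshold, the widest window then has order $\beta\log(1/\beta)/\log(m_\beta/m)$. (iii) If the gradient step is iterated, there is a $K$-class problem on which a fixed calibration attack is optimal, leading constant included, for all $m$ up to order $\beta^{-(K-2)}$.

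## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns a trained classifier into a set predictor that contains the true label with a chosen probability $1-\alpha$. The guarantee requires calibration and test data to be exchangeable, which an adversarial perturbation of the test inputs prevents (Goodfellow et al., 2015).

Attacking the calibration set restores exchangeability when the two attack strengths match. Qian and Xing (2025) study what happens when the test strength is unknown. They ask that coverage stay in a band $[1-\alpha-\beta,\,1-\alpha+\beta]$. Their Theorem 2 gives a window of test strengths, of length proportional to $\beta$, on which it does. Changing the calibration strength moves this window but does not lengthen it.

That result concerns one method. Another method could change the score, randomize, or infer the attack strength from the other test inputs. In this paper, we determine how much such methods can gain. We prove the following.

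- For any one-step attack, the mean squared norm of the attacked inputs determines the strength up to a reflection. This yields coverage error $O((m\log^3m)^{-1/4})$ over a fixed range of strengths, without knowledge of the data distribution (Theorem 1).
- For attacks that are invisible in the inputs to first order, we find the widest possible window up to constant factors (Theorem 2). The window of Qian and Xing has optimal order when $m\le\beta^{-4+\gamma}$, for any fixed $\gamma>0$. Near $m_\beta$, the optimal length jumps from order $\beta\log(1/\beta)$ to the whole range. The impossibility part holds even if the data distribution is known.
- For an iterated gradient attack, we give an example where improving on a fixed calibration attack takes $\Omega(\beta^{-(K-2)})$ inputs (Theorem 3). So no single exponent suffices for all numbers of classes.

## 2 Related Work

### 2.1 Conformal prediction under attack

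Most robust conformal methods bound coverage from below at a stated attack budget (Gendler et al., 2022; Yan et al., 2024), and may overcover when the attack is weaker. Li (2026) calibrates on data perturbed by a known mechanism, or discards the features the attacker can reach. The two-sided window and the attacked-calibration pipeline studied here come from Qian and Xing (2025), who prove no limit for other procedures.

### 2.2 Recalibration without labels

Yilmaz and Heckel (2022) recalibrate a conformal threshold from unlabeled test inputs and prove correctness in a toy model. Kasa et al. (2024) adapt the sets using predictive entropy, and Correia and Louizos (2025) minimize a label-free bound on the coverage gap. Han et al. (2026) show that unlabeled data do not identify classwise thresholds under unrestricted shift. Isaev et al. (2026) give minimax limits for calibration under a known covariate shift, a model that generally excludes label-dependent attacks. To our knowledge, the unlabeled sample size needed for an unknown attack strength has not been determined.

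### 2.3 Singular estimation

Our tools come from nonregular statistics. The rate $m^{-1/4}$ is classical when the Fisher information vanishes (Chen, 1995; Rotnitzky et al., 2000), and Liu and Brown (1993) rule out useful unbiased estimators in singular problems. Reducing bias by unbiased estimation of a polynomial approximation follows Lepski et al. (1999) and Cai and Low (2011). Complex-analytic bounds for such problems appear in Polyanskiy et al. (2017). A two-point argument alone does not give our lower bound, because marginal coverage averages over the unlabeled sample and estimation errors can cancel. This cancellation is the source of the logarithms above.

## 3 Preliminaries

### 3.1 Split Conformal Prediction

Let $(X,Y)\sim P_0$ on $\mathbb R^d\times\{1,\dots,K\}$, with posterior $\eta_y(x)=P_0(Y=y\mid X=x)$, and fix $\alpha\in(0,1)$. We condition on the training set, so the model $f$ is fixed. It may have been trained adversarially. We call it *Bayes-optimal* if $f=\eta$.

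The nonconformity score is $S(x,y)=1-f_y(x)$. From $n$ calibration scores, Split CP takes the $\lceil(1-\alpha)(n+1)\rceil$-th smallest, $\hat Q$, and returns $\{y:S(x,y)\le\hat Q\}$. If this rank exceeds $n$, it returns all labels.

### 3.2 Adversarial attacks

An attack of strength $\epsilon$ sends $(x,y)$ to an input $\Phi_\epsilon(x,y)$, with $\Phi_0(x,y)=x$. Test strengths lie in a fixed range $[0,W]$, while calibration may use any real strength. Let $P_\epsilon$ be the law of $(\Phi_\epsilon(X,Y),Y)$, and let $\mu_\epsilon$ be its input marginal.

An attack is *one-step* if
$$\Phi_\epsilon(x,y)=x+\epsilon A(x,y).$$
With $\ell=-\log f_y(x)$, this includes three standard choices:

- the normalized step $A=\nabla_x\ell/\|\nabla_x\ell\|$, used in the theory of Qian and Xing;
- FGSM, $A=\operatorname{sign}(\nabla_x\ell)$, used in their experiments;
- the plain step $A=\nabla_x\ell$, which maximizes the first-order increase in loss under a mean-square budget (see Bai et al., 2023).

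The *iterated* attack follows the flow $\dot x=\nabla_x\ell$ for time $\epsilon$, stopping if $f_y$ reaches zero.

### 3.3 The Whole Pipeline

A *procedure* is any randomized measurable rule that outputs a label set $\hat{\mathcal C}$ from three independent sources:

- **Calibration data:** clean labeled pairs, i.i.d. from $P_0$.
- **Unlabeled test data:** $Z_1,\dots,Z_m$, i.i.d. from $\mu_\epsilon$.
- **Test input:** $\tilde X$, where $(\tilde X,Y)\sim P_\epsilon$.

It knows $f$ and the attack family, but not $\epsilon$. In a test set of size $m+1$, each point can use the others as its unlabeled data.

Let $G(q,\epsilon)=P_\epsilon(S\le q)$, and let $Q_\epsilon$ be the $(1-\alpha)$-quantile of $G(\cdot,\epsilon)$. An oracle that knows $\epsilon$ would return $\mathcal C^*_\epsilon(x)=\{y:S(x,y)\le Q_\epsilon\}$. We measure marginal coverage and disagreement with this oracle:
$$\operatorname{cov}(\epsilon)=\mathbb P(Y\in\hat{\mathcal C}),\qquad 
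\operatorname{dis}(\epsilon)=\mathbb P\big(Y\in\hat{\mathcal C}\,\triangle\,\mathcal C^*_\epsilon(\tilde X)\big).$$

Coverage alone is a vacuous goal. Returning all labels with probability $1-\alpha$, and none otherwise, is exact at every strength. We therefore call a procedure *$\Delta$-faithful* if $\operatorname{dis}(0)\le\Delta$. This restricts it only on clean data, and $\Delta$ will be a constant.

The **widest window** $w_\Delta(\beta,m)$ is the supremum of the $w\in[0,W]$ for which some $\Delta$-faithful procedure satisfies
$$|\operatorname{cov}(\epsilon)-(1-\alpha)|\le\beta\quad\text{for all }\epsilon\in[0,w].$$
In this definition, the procedure may use any number of calibration pairs and may depend on $P_0$. Throughout, constants $c,C$ and those in $O(\cdot)$ do not depend on $\beta$, $\epsilon$, the sample sizes or the procedure.

## 4 Main Results

We first show what unlabeled inputs can achieve, in Theorem 1. Theorem 2 gives the matching limit, and Theorem 3 treats iterated attacks.

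### 4.1 Validity of Split CP with an estimated attack strength

We begin with a smoothness assumption of the kind used by Qian and Xing.

**Assumption 1.** The map $\epsilon\mapsto Q_\epsilon$ is continuous on $[0,W]$. On an open neighborhood of its graph, $G$ is twice continuously differentiable and $\partial_qG>0$.

Write $\kappa_\epsilon=-(\partial_\epsilon G)(Q_\epsilon,\epsilon)$ and $\kappa=\kappa_0$. This is the rate at which a fixed threshold loses coverage. The next proposition is a version of their coverage expansion that allows a random calibration strength. We prove it directly and do not use their constants.

**Proposition 1.** *Under Assumption 1, run Split CP on $n$ pairs attacked at a strength $\hat\epsilon$ that is independent of those pairs and of the test pair. Put $V=\mathbb E(\hat\epsilon-\epsilon)^2+1/n$. Uniformly in $\epsilon\in[0,W]$,*
$$\operatorname{cov}(\epsilon)=1-\alpha+\kappa_\epsilon\,\mathbb E(\hat\epsilon-\epsilon)+O(V),\qquad \operatorname{dis}(\epsilon)=O(\sqrt V).$$

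If $\kappa>0$, the fixed choice $\hat\epsilon=w/2$ with $n\ge\beta^{-2}$ gives the linear window of Qian and Xing:
$$w_\Delta(\beta,m)\ge(2-o(1))\,\beta/\kappa\qquad(\beta\to0).\tag{1}$$

To do better, consider a one-step attack and put $u=\mathbb E\langle X,A\rangle$ and $v=\mathbb E\|A\|^2$, where $A=A(X,Y)$. Expanding the square gives, for $Z\sim\mu_\epsilon$,
$$(u+\epsilon v)^2=u^2+v\big(\mathbb E\|Z\|^2-\mathbb E\|X\|^2\big).\tag{2}$$
The right side can be estimated without test labels. It determines $\epsilon$ up to reflection about the *turning point* $\epsilon^*=-u/v$.

Proposition 1 says that bias matters more than variance. We therefore replace the square root by the polynomial
$$p_J(\theta)=\frac2\pi-\frac4\pi\sum_{j=1}^J\frac{T_j(1-2\theta)}{4j^2-1},$$
where $T_j$ is the Chebyshev polynomial, and estimate this polynomial without bias.

**Algorithm 1 (Split CP with an estimated strength).** The inputs are $Z_1,\dots,Z_m$, three calibration blocks of size $m$, a sign $s\in\{\pm1\}$, numbers $B,R>0$, and an integer $1\le J\le m/2$.

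1. Let $(X_i,A_i)$ and $(X_i',A_i')$ be the inputs and attack directions in the first two blocks. Set
$$D_i=\langle X_i,A_i\rangle\langle X_i',A_i'\rangle+\|A_i\|^2\big(\|Z_i\|^2-\|X_i'\|^2\big).$$
2. Write $R\,p_J(\theta/R^2)=\sum_kc_k\theta^k$. Set $\hat r=\sum_kc_k\,\bar e_k(D)$, where $\bar e_k(D)$ is the average of $\prod_{i\in I}D_i$ over all $k$-element sets $I$.
3. Set $\hat u=m^{-1}\sum_i\langle X_i,A_i\rangle$ and $\hat v=\max\{m^{-1}\sum_i\|A_i\|^2,\ B^{-2}/2\}$.
4. Attack the third block at strength $\hat\epsilon=(s\hat r-\hat u)/\hat v$, and run Split CP on it.

**Theorem 1.** *Consider a one-step attack that satisfies Assumption 1, with $\mathbb E\|X\|^4\le B^4$, $\mathbb E\|A\|^4\le B^4$ and $v\ge B^{-2}$. For $m\ge2$, run Algorithm 1 with $R=(1+W)B^2$ and $J=\lceil(m\log^3m)^{1/4}/50\rceil$. Put $d_s(\epsilon)=\max\{0,s(\epsilon^*-\epsilon)\}$. For every $\epsilon\in[0,W]$,*
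$$|\operatorname{cov}(\epsilon)-(1-\alpha)|\le C\big[(m\log^3m)^{-1/4}+d_s(\epsilon)\big],\qquad
\operatorname{dis}(\epsilon)\le C\big[m^{-1/5}+d_s(\epsilon)\big].$$
*The constant $C$ depends only on $\alpha$, $W$, $B$ and the function $G$.*

Appendix A.3 contains the proof. The term $d_s$ vanishes on one side of the turning point. If $\epsilon^*>0$, the sign $s=-1$ handles $[0,\min(\epsilon^*,W)]$. Otherwise, $s=+1$ handles all of $[0,W]$. Neither range shrinks with $\beta$.

Any Euclidean norm may be used. With $\|x\|^2=d^{-1}\sum_jx_j^2$, inputs in $[0,1]^d$ and directions in $\{\pm1\}^d$ have $B=1$ in every dimension.

**Remark 1.** The restriction to one side cannot be dropped in general. Take equally likely classes $N(\pm\nu,1)$ and apply FGSM to the Bayes-optimal model, so that $\epsilon^*=\nu$. Then $P_{2\nu}$ is $P_0$ with the labels exchanged. Every procedure therefore has $\operatorname{cov}(0)+\operatorname{cov}(2\nu)$ equal to its expected set size on clean data. Both coverages can lie in the band only if that size is at least $2(1-\alpha-\beta)$, however well separated the classes are.

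### 4.2 Limits of the tolerance window

Before stating the lower bound, we relate faithfulness to set size. Thresholding $\eta$ gives the smallest sets at a given coverage (Sadinle et al., 2019). The usual Neyman–Pearson argument shows that nearly smallest sets must be faithful.

**Proposition 2.** *Suppose that $\mathcal C_0^*(x)=\{y:\eta_y(x)\ge t\}$ has coverage $1-\alpha$, where $t\in(0,1)$ and $P_0(\eta_Y(X)=t)=0$. For every $\Delta>0$ there is $\Delta'>0$ such that a procedure is $\Delta$-faithful whenever, on clean data,*
$$\operatorname{cov}(0)\ge1-\alpha-\Delta'\quad\text{and}\quad\mathbb E|\hat{\mathcal C}|\le\mathbb E|\mathcal C_0^*(X)|+\Delta'.$$

The lower bound also needs smooth data.

**Assumption 2.** The attack is one-step, and each $A(\cdot,y)$ is bounded with bounded continuous derivatives up to order four. The law $P_0$ has joint densities $\rho_y\in C^3(\mathbb R^d)$, with $\rho=\sum_y\rho_y>0$ and $\mathbb E\|X\|^4<\infty$. Moreover $\int\bar\rho^{\,2}/\rho<\infty$, where
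$$\bar\rho(x)=\max_{y,\ |\iota|\le3}\ \sup_{\|z\|\le1}|\partial^\iota\rho_y(x+z)|.$$

We call the attack *balanced* if $\operatorname{div}\sum_y\rho_yA(\cdot,y)=0$. This says that $\mu_\epsilon$ does not change to first order in $\epsilon$. It holds whenever $\mathbb E[A\mid X]=0$. In particular, the plain gradient step against a Bayes-optimal model is always balanced, since
$$\mathbb E[A\mid X=x]=-\sum_y\eta_y(x)\nabla\log\eta_y(x)=-\nabla\sum_y\eta_y(x)=0.\tag{3}$$
Section 5 also gives a balanced example for FGSM and the normalized step.

**Theorem 2.** *Consider a balanced attack that satisfies Assumptions 1 and 2, with $\kappa>0$. Put $m_\beta=\beta^{-4}/\log^3(1/\beta)$. For every sufficiently small constant $\Delta>0$, there are $c,C>0$ such that the following hold for all sufficiently small $\beta$.*

*(a) If $1\le m\le c\,m_\beta$, then*
$$c\,\frac{\beta\log(1/\beta)}{\log(m_\beta/m)}\ \le\ w_\Delta(\beta,m)\ \le\ C\,\frac{\beta\log(1/\beta)}{\log(m_\beta/m)}.$$

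*(b) If $m\ge C\,m_\beta$, then $w_\Delta(\beta,m)=W$.*

Three cases show the shape of the result.

| Unlabeled inputs | Widest window |
|---|---|
| $m\le\beta^{-4+\gamma}$, with $\gamma>0$ fixed | $\Theta(\beta)$, attained by a fixed calibration attack |
| $m=\lfloor c\,m_\beta\rfloor$ | $\Theta(\beta\log(1/\beta))$ |
| $m\ge C\,m_\beta$ | all of $[0,W]$ |

In particular, the smallest tolerance attainable over a fixed range is $\Theta((m\log^3m)^{-1/4})$. The coverage rate in Theorem 1 is thus optimal, including its logarithm.

Appendix A.4 contains the proof, whose idea is as follows. A faithful procedure loses coverage at a rate linear in $\epsilon$, and must make up the loss using the unlabeled inputs. To leading order, those inputs depend on $\epsilon$ only through $\theta=\epsilon^2$. The expected correction is therefore close to an entire function of $\theta$, whose growth is limited by $m$. To hold the band, that function must approximate a multiple of $\sqrt\theta$ near zero. The maximum principle limits how well it can do so.

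**Remark 2.** Balance is exactly what makes small strengths hard. Suppose that Assumptions 1 and 2 hold and the attack is not balanced. Then some smooth, compactly supported $\chi$ makes the smooth function $\epsilon\mapsto\mathbb E\chi(X+\epsilon A)$ have nonzero derivative at zero. Extend its local inverse to a $C^2$ function with bounded first and second derivatives, and apply this to $m^{-1}\sum_i\chi(Z_i)$. By Taylor's theorem, the resulting $\hat\epsilon$ has bias and mean squared error $O(1/m)$ on a fixed interval $[0,w_0]$. Proposition 1 then gives $w_\Delta(\beta,m)\ge w_0$ for small $\beta$ and $m\ge C/\beta$.

### 4.3 Impact of iterating the attack

Identity (2) shows that an attack along straight lines must reveal itself by second order. A curved attack can stay hidden much longer.

**Theorem 3.** *For every $K\ge3$, there are a $K$-class distribution on $\mathbb R^2$ and a range $W>0$ with the following properties. For the Bayes-optimal model and the iterated attack, Assumption 1 and the hypothesis of Proposition 2 hold, and $\kappa>0$. For every $\zeta\in(0,1)$ and every sufficiently small $\Delta>0$, there is $c>0$ such that*
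$$(2-\zeta)\,\frac\beta\kappa\ \le\ w_\Delta(\beta,m)\ \le\ (2+\zeta)\,\frac\beta\kappa$$
*for all sufficiently small $\beta$ and all $m\le c\,\beta^{-(K-2)}$.*

The left inequality is (1), so here the method of Qian and Xing is optimal even in its leading constant. The construction, given in Appendix A.5, places the classes symmetrically on a circle. The first $K-2$ orders of the change in the input distribution then cancel between classes.

## 5 Examples

In place of experiments, we check the hypotheses of Theorem 2 in two explicit problems. Let $\varphi$ be the standard normal density.

**Example 1 (logistic regression and the plain step).** Let $Y$ be uniform on $\{\pm1\}$ and $X\mid Y\sim N(Y,1)$. The Bayes-optimal model is $f_y(x)=(1+e^{-2yx})^{-1}$, so $A(x,y)=-2y/(1+e^{2yx})$. This direction and all its derivatives are bounded, and $\bar\rho\le Ce^{C|x|}\rho$. Hence Assumption 2 holds. Balance follows from (3).

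The attack sends the margin $z=yx$ to $z-2\epsilon/(1+e^{2z})$. This map has positive derivative in $z$ for $\epsilon>-1$. So Assumption 1 holds for every $W$, with $\kappa=2\varphi(z_\alpha-1)/(1+e^{2z_\alpha})>0$, where $z_\alpha$ is the $\alpha$-quantile of $N(1,1)$.

**Example 2 (FGSM, the normalized step and the exact attack).** Let $\alpha<1/8$, which includes the usual 90% target. Let $X\sim N(0,1)$, put $\omega(x)=1/(4+4e^x)$, and set
$$\eta=\big(\omega,\ \tfrac12-\omega,\ \tfrac12\big),\qquad f=\big(\omega,\ \tfrac14+\omega,\ \tfrac34-2\omega\big).$$
Each $f_y$ is strictly monotone. Hence FGSM, the normalized step and the exact loss maximizer over $[x-\epsilon,x+\epsilon]$ coincide, with directions $(+1,+1,-1)$. Thus $\mathbb E[A\mid X]=0$, and Assumption 2 holds as in Example 1. For $3/4<q<1$,
$$G(q,\epsilon)=1-\int_{\omega^{-1}(1-q)-\epsilon}^\infty\omega(x)\varphi(x)\,dx.$$
Since $\int\omega\varphi=1/8>\alpha$, Assumption 1 holds for every $W$, with $\kappa>0$. Thresholding $f$ and $\eta$ at a level below $1/4$ gives the same sets, so $\mathcal C_0^*$ has the smallest possible size.

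Proposition 2 applies to both examples. Conversely, the procedures that attain Theorem 2 have $\operatorname{dis}(0)\to0$. Their clean thresholds therefore converge in probability to $Q_0$, and their clean set sizes converge to the optimum. So in both examples, Theorem 2 remains true when faithfulness is replaced by the requirement that the clean expected set size be within a small constant of the optimum.

## 6 Conclusion

A fixed calibration attack gives a tolerance window of length proportional to $\beta$. For balanced one-step attacks, no faithful procedure gains more than a logarithmic factor until it sees on the order of $\beta^{-4}/\log^3(1/\beta)$ attacked inputs. At that point, a second-moment estimate covers the whole range. Iterating the attack can make the required exponent grow with the number of classes.

Our positive results concern marginal coverage, a known attack family without clipping, and a strength shared by all test inputs. Their constants are not tuned for practice. The impossibility results carry over to any larger threat model that contains these attacks.

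## A Proofs

### A.1 Lemmas

**Lemma 1.** *Let $D_1,\dots,D_m$ be i.i.d. with mean $r^2$, where $0\le r\le R$, and variance at most $\sigma^2$. Let $1\le J\le m/2$ and $\delta=R/J$. For every $\tau\in(0,1]$, the estimate $\hat r$ of Algorithm 1 satisfies*
$$|\mathbb E\hat r-r|\le\delta,\qquad \operatorname{Var}\hat r\le V_\tau:=\delta^2\tau^{-J}\exp\Big\{6\Big(\frac{\tau\sigma^2}{m\delta^4}\Big)^{1/3}\Big\}.$$

*Proof.* Substitute $\theta=\sin^2(t/2)$ in the Fourier series
$$|\sin(t/2)|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos jt}{4j^2-1}.$$
This gives $|p_J(\theta)-\sqrt\theta|\le 2/(\pi(2J+1))\le1/J$ on $[0,1]$. Put $p(\theta)=R\,p_J(\theta/R^2)$. Since $\mathbb E\hat r=p(r^2)$, the bias bound follows.

For $1\le k\le j$, we use the standard bound (Rivlin, 1990)
$$\max_{[-1,1]}|T_j^{(k)}|=\prod_{i=0}^{k-1}\frac{j^2-i^2}{2i+1}\le\frac{j^{2k}}{k!}.$$
As $4j^2-1\ge3j^2$, it gives $|p_J^{(k)}|\le2^kJ^{2k-1}/k!$ on $[0,1]$. Hence $|p^{(k)}(r^2)|\le2^k\delta^{1-2k}/k!$.

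Expanding each $D_i$ about its mean gives
$$\hat r=\sum_{k=0}^J\frac{p^{(k)}(r^2)}{k!}\,\bar e_k(D-r^2).$$
The terms are uncorrelated. For $1\le k\le m/2$, the variance of $\bar e_k(D-r^2)$ is at most $\sigma^{2k}/\binom mk\le k!\,(2\sigma^2/m)^k$. With $x=8\sigma^2/(m\delta^4)$, we obtain
$$\operatorname{Var}\hat r\le\delta^2\sum_{k=1}^J\frac{x^k}{k!^3}\le\delta^2\tau^{-J}\Big(\sum_{k\ge0}\frac{(\tau x)^{k/3}}{k!}\Big)^3=V_\tau.\qquad\square$$

**Lemma 2.** *A balanced attack that satisfies Assumption 2 has $u=0$. Moreover, there are $b\in L^1(P_0)$ and a mean-zero $a\in L^2(\mu_0)$ such that, as $\epsilon\downarrow0$,*
$$\|P_\epsilon-(1+\epsilon b)P_0\|_{\rm TV}=O(\epsilon^2),\tag{4}$$
$$\big\|d\mu_\epsilon/d\mu_0-1-\epsilon^2a\big\|_{L^2(\mu_0)}=O(\epsilon^3).\tag{5}$$

*Proof.* Write $A_y=A(\cdot,y)$. For small $|\epsilon|$, the map $x\mapsto x+\epsilon A_y(x)$ is a diffeomorphism, and its inverse $\xi_\epsilon$ satisfies $\|\xi_\epsilon(x)-x\|\le1$. The attacked joint density is
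$$\rho_{y,\epsilon}=\rho_y(\xi_\epsilon)\big/\det\big(I+\epsilon DA_y(\xi_\epsilon)\big).$$
Also $\partial_\epsilon\xi_\epsilon=-(I+\epsilon DA_y(\xi_\epsilon))^{-1}A_y(\xi_\epsilon)$. The chain rule therefore gives $|\partial_\epsilon^j\rho_{y,\epsilon}|\le C\bar\rho$ for $j\le3$.

The first derivative at $\epsilon=0$ is $\dot\rho_y=-\operatorname{div}(\rho_yA_y)$. It vanishes wherever $\rho_y=0$, because $\nabla\rho_y=0$ there. Set $b(x,y)=\dot\rho_y(x)/\rho_y(x)$ where $\rho_y>0$. By Cauchy–Schwarz, $\int\bar\rho<\infty$, so Taylor's theorem gives (4).

Balance means $\sum_y\dot\rho_y=0$. Thus $d\mu_\epsilon/d\mu_0=1+\epsilon^2a+O(\epsilon^3\bar\rho/\rho)$ with $|a|\le C\bar\rho/\rho$. Since $\bar\rho/\rho\in L^2(\mu_0)$, this is (5). Integrating the expansion shows that $a$ has mean zero.

Finally, balance gives $\mathbb E\langle\nabla\chi(X),A\rangle=0$ for every smooth, compactly supported $\chi$. Apply this to smooth cutoffs of $\|x\|^2/2$ whose gradients are bounded by $C\|x\|$. Dominated convergence gives $u=0$. $\square$

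**Lemma 3.** *Let $g_0,g_1$ be real functions with mean one and variance at most $\nu$ under a probability measure. Then*
$$\|g_1^{\otimes m}-g_0^{\otimes m}\|_2\le\sqrt m\,\|g_1-g_0\|_2\,e^{m\nu}.$$

*Proof.* Put $k=g_1-g_0$ and $g_t=g_0+tk$ for $t\in[0,1]$. Then $\|g_t\|_2^2\le1+\nu$, and $\langle k,g_t\rangle^2=\langle k,g_t-1\rangle^2\le\nu\|k\|_2^2$. Hence
$$\|\partial_tg_t^{\otimes m}\|_2^2=m\|k\|_2^2\|g_t\|_2^{2m-2}+m(m-1)\langle k,g_t\rangle^2\|g_t\|_2^{2m-4}\le m\|k\|_2^2(1+m\nu)(1+\nu)^m.$$
This is at most $m\|k\|_2^2e^{2m\nu}$. Take square roots and integrate over $t$. $\square$

The last lemma is a local inequality of Bernstein–Markov type.

**Lemma 4.** *Let $J\ge1$ and $L\ge e^2$ be real. Let $F$ be entire, with $|F(z)|\le L^J$ for $|z|\le L$ and $|F(x^2)|\le1+J^2x^2$ for $x\in[0,1]$. Then*
$$|F(x^2)-F(0)|\le150\,J^2x^2\qquad\text{for }0\le x\le1/(2J).$$

*Proof.* Put $\tilde F(z)=F(\sin^2z)$, and consider
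$$\tilde F(z)\,e^{2iJz}/(1-iJz)^2$$
on the strip $0\le\operatorname{Im}z\le\frac12\log L$. There $|\sin^2z|\le L$ and $|1-iJz|\ge1$. So this function is analytic on the strip and tends to zero at infinity.

On the real line its modulus is at most one, because $1+J^2\sin^2z\le|1-iJz|^2$. The same bound holds on the upper edge, where $|e^{2iJz}|=L^{-J}$. By the maximum principle, it holds throughout the strip.

Since $\tilde F$ is even, it follows that $|\tilde F|\le4e^2<30$ on the disc $|z|\le1/J$. The function $\tilde F-\tilde F(0)$ has a zero of order at least two at the origin. The Schwarz lemma then gives $|\tilde F(z)-\tilde F(0)|\le60J^2|z|^2$ on that disc. Take $z=\arcsin x\le\pi x/2$. $\square$

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We may assume $n\ge1/\alpha$, by enlarging the constants. Let $G^{-1}(\cdot,e)$ be the quantile function at strength $e$, and put
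$$\Gamma(t,e)=G\big(G^{-1}(t,e),\epsilon\big).$$
By the implicit function theorem and compactness, $\Gamma$ has bounded first and second derivatives near $(1-\alpha,\epsilon)$. Both the neighborhood and the bounds can be taken uniform in $\epsilon\in[0,W]$. On that neighborhood $\Gamma(t,\epsilon)=t$, and $\partial_e\Gamma(1-\alpha,\epsilon)=\kappa_\epsilon$. Therefore
$$\Gamma(t,e)=t+\kappa_\epsilon(e-\epsilon)+O\big((t-1+\alpha)^2+(e-\epsilon)^2\big),$$
$$|\Gamma(t,e)-(1-\alpha)|\le C\big(|t-1+\alpha|+|e-\epsilon|\big).$$
Since $0\le\Gamma\le1$, both bounds extend to all $t\in(0,1)$ and $e\in\mathbb R$ with larger constants.

Given $\hat\epsilon$, the threshold has the law of $G^{-1}(U,\hat\epsilon)$, where $U$ is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of $n$ independent uniforms. Hence $\operatorname{cov}(\epsilon)=\mathbb E\,\Gamma(U,\hat\epsilon)$. Threshold sets are nested, so $\operatorname{dis}(\epsilon)=\mathbb E|\Gamma(U,\hat\epsilon)-(1-\alpha)|$. The claims follow because $|\mathbb EU-(1-\alpha)|$ and $\mathbb E(U-1+\alpha)^2$ are both $O(1/n)$. $\square$

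*Proof of Proposition 2.* On clean data, $\hat{\mathcal C}$ is independent of $Y$ given $X$. With $\mathcal D=\hat{\mathcal C}\triangle\mathcal C_0^*(X)$, this gives
$$\mathbb E\sum_{y\in\mathcal D}|\eta_y(X)-t|=\big(1-\alpha-\operatorname{cov}(0)\big)+t\big(\mathbb E|\hat{\mathcal C}|-\mathbb E|\mathcal C_0^*(X)|\big)\le2\Delta'.$$
For any $\zeta>0$, it follows that
$$\operatorname{dis}(0)=\mathbb E\sum_{y\in\mathcal D}\eta_y(X)\le P_0(|\eta_Y(X)-t|\le\zeta)+2\Delta'/\zeta.$$
Choose $\zeta$ small, and then $\Delta'$ small. $\square$

### A.3 Proof of Theorem 1

We first allow any $R\ge r:=|u+\epsilon v|$, any $1\le J\le m/2$ and any $\tau\in(0,1]$. By (2) and independence, $\mathbb ED_i=r^2$. The moment bounds give
$$(\mathbb ED_i^2)^{1/2}\le B^4+B^2\big((1+W)^2B^2+B^2\big)\le\sigma:=3(1+W)^2B^4.$$
Lemma 1 therefore gives $|\mathbb E\hat r-r|\le\delta$ and $\mathbb E(\hat r-r)^2\le2V_\tau$.

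The estimate $\hat u$ is unbiased, with variance $O(1/m)$. The truncation in $\hat v$ can only move it closer to $v$, and by Chebyshev's inequality it is active with probability $O(1/m)$. So $\hat v$ has bias and mean squared error $O(1/m)$.

Put $\epsilon'=(sr-u)/v=\epsilon^*+s|\epsilon-\epsilon^*|$. This number is bounded in terms of $B$ and $W$, and $|\epsilon'-\epsilon|=2d_s(\epsilon)$. We have
$$\hat\epsilon-\epsilon'=\frac{\Xi}{\hat v}=\frac\Xi v+\frac{\Xi\,(v-\hat v)}{v\hat v},\qquad \Xi=s(\hat r-r)-(\hat u-u)-\epsilon'(\hat v-v).$$
Both $v$ and $\hat v$ are at least $B^{-2}/2$. Using Cauchy–Schwarz on the last fraction, we get
$$\mathbb E(\hat\epsilon-\epsilon')^2\le C(V_\tau+1/m),\qquad|\mathbb E\hat\epsilon-\epsilon'|\le C(\delta+V_\tau+1/m).$$
Proposition 1 now gives a constant $C_0$, independent of $R$, $J$ and $\tau$, such that
$$|\operatorname{cov}(\epsilon)-(1-\alpha)|\le C_0\big(\delta+V_\tau+1/m+d_s(\epsilon)\big),\qquad
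\operatorname{dis}(\epsilon)\le C_0\big(\sqrt{V_\tau+1/m}+d_s(\epsilon)\big).\tag{6}$$

For the stated $R$ and $J$, we have $r\le R$, $\sigma=3R^2$ and $\delta\le C(m\log^3m)^{-1/4}$. With $\tau=1$, the exponent in $V_1$ is $6(9J^4/m)^{1/3}$. This is at most $\frac1{10}\log m$ for large $m$, because $6\cdot9^{1/3}\cdot50^{-4/3}<0.07$. Thus $V_1\le Cm^{-2/5}$, and (6) proves the theorem. $\square$

### A.4 Proof of Theorem 2

Write $\Lambda=\log(1/\beta)$. Steps 1 to 3 prove the upper bound on the window. Step 4 constructs the procedures.

**Step 1: a faithful procedure loses coverage linearly.** Fix a procedure. Let $\phi(x,y,\mathbf z)\in[0,1]$ be the probability that its output contains $y$, given the test input $x$ and the unlabeled inputs $\mathbf z$. This probability averages over the calibration data and the internal randomness, whose laws do not depend on $\epsilon$. Define
$$\psi_0(\mathbf z)=\int\phi\,dP_0,\qquad\psi_1(\mathbf z)=\int\phi\,b\,dP_0,\qquad\lambda=-\int\psi_1\,d\mu_0^{\otimes m}.$$
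Then $0\le\psi_0\le1$ and $|\psi_1|\le\|b\|_1$. By (4),
$$\operatorname{cov}(\epsilon)=\int(\psi_0+\epsilon\psi_1)\,d\mu_\epsilon^{\otimes m}+O(\epsilon^2).\tag{7}$$
Equation (4) also gives $\kappa=-\int b\,\mathbf 1\{y\in\mathcal C_0^*(x)\}\,dP_0$. So, with the expectation taken on clean data,
$$|\lambda-\kappa|\le\mathbb E\big[|b(X,Y)|\,\mathbf 1\{Y\in\hat{\mathcal C}\triangle\mathcal C_0^*(X)\}\big]\le\sqrt\Delta+\int_{|b|>\Delta^{-1/2}}|b|\,dP_0.\tag{8}$$
The right side tends to zero with $\Delta$. Take $\Delta$ small enough that $\lambda\ge\kappa/2$.

**Step 2: the correction is analytic in $\epsilon^2$.** For complex $\theta$, define the polynomial
$$h(\theta)=\int\psi_0(\mathbf z)\prod_{i=1}^m\big(1+\theta a(z_i)\big)\,d\mu_0^{\otimes m}-(1-\alpha).$$
Since $a$ has mean zero, $\int|1+\theta a|\,d\mu_0\le(1+|\theta|^2\|a\|_2^2)^{1/2}$.

By (5), the functions $d\mu_\epsilon/d\mu_0$ and $1+\epsilon^2a$ have variance $O(\epsilon^4)$. Apply Lemma 3 twice in (7). In the $\psi_0$ term, compare $d\mu_\epsilon/d\mu_0$ with $1+\epsilon^2a$. In the $\psi_1$ term, compare it with $1$. We obtain constants $\epsilon_0\in(0,1]$ and $C_1\ge\max\{1,\|b\|_1\}$ such that, for $0\le\epsilon\le\epsilon_0$,
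$$\big|\operatorname{cov}(\epsilon)-(1-\alpha)-h(\epsilon^2)+\lambda\epsilon\big|\le C_1\epsilon^2+C_1\sqrt m\,\epsilon^3e^{C_1m\epsilon^4},\tag{9}$$
and such that $|h(\theta)|\le2e^{C_1m|\theta|^2}$ for all $\theta$. Put
$$H(\theta)=h(\theta)\,e^{-2C_1m\theta^2}.$$
This function is entire, with $|H(\theta)|\le2e^{3C_1m|\theta|^2}$. Wherever $\epsilon\le\epsilon_0$ and coverage lies in the band, (9) and the inequality $xe^{-x^2}\le1$ give
$$|H(\epsilon^2)|\le\beta+3C_1\epsilon.\tag{10}$$

**Step 3: the correction cannot keep up.** Fix the constants
$$\gamma=\min\Big\{\frac12,\frac{\kappa}{3600\,C_1}\Big\},\qquad C_2=1+\frac{16}{\kappa\gamma}.$$
Suppose that $1\le m\le e^{-8C_1C_2}m_\beta$, and set
$$\delta=C_2\beta,\qquad L=\sqrt{m_\beta/m},\qquad J=\frac{4C_1\Lambda}{\log L},\qquad w=J\delta.$$
For small $\beta$ we have $4C_1C_2\le\log L\le2\Lambda$. Hence $L\ge e^2$, $J\ge1$, and $w\le\beta\Lambda\le\min\{\epsilon_0,W\}$.

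Assume, for a contradiction, that coverage lies in the band on all of $[0,w]$. Define
$$F(z)=\frac{H(w^2z)}{3C_1\delta}.$$
By (10), $|F(x^2)|\le\frac13+Jx\le1+J^2x^2$ for $x\in[0,1]$. For $|z|\le L$,
$$|F(z)|\le\beta^{-1}e^{3C_1m_\beta w^4}\le e^{4C_1\Lambda}=L^J,$$
because $m_\beta w^4\le\Lambda$. Apply Lemma 4 at $x=\gamma/J$. With $\epsilon_1=\gamma\delta\le w$, it gives
$$|H(\epsilon_1^2)-H(0)|\le450\,C_1\gamma^2\delta\le\kappa\epsilon_1/8.$$

On the other hand, $m\epsilon_1^4\le C_2^4/\Lambda^3\to0$ as $\beta\to0$. So at $\epsilon_1$, the right side of (9) is $o(\epsilon_1)$ and the exponential factor in $H$ tends to one. Since $\lambda\ge\kappa/2$, we get $H(\epsilon_1^2)\ge\kappa\epsilon_1/4-\beta$ for small $\beta$. Also $|H(0)|\le\beta$.

Together these give $\kappa\epsilon_1/8\le2\beta$, that is, $C_2\le16/(\kappa\gamma)$. This contradicts the choice of $C_2$. Therefore
$$w_\Delta(\beta,m)\le w=\frac{8C_1C_2\,\beta\Lambda}{\log(m_\beta/m)}.$$

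**Step 4: matching procedures.** Since $\kappa>0$, we have $v>0$. So the moment conditions of Theorem 1 hold for some $B$. Lemma 2 gives $\epsilon^*=0$. We take $s=+1$, which makes $d_s=0$ on $[0,W]$.

If $m\ge Cm_\beta$, then $m\log^3m\ge C\beta^{-4}$ for small $\beta$. Theorem 1 then proves (b) once $C$ is large enough.

For the lower bound in (a), let $m\le m_\beta/e$. With $C_0$ from (6), now set
$$\delta=\frac{\beta}{3C_0},\qquad\tau=\frac{c_1m}{m_\beta},\qquad J_0=\frac{\Lambda}{4\log(1/\tau)}.$$
Here $c_1\in(0,1]$ is a constant with $6\big(c_1\sigma^2(3C_0)^4\big)^{1/3}\le1/4$. The number $J_0$ is within constant factors of $\Lambda/\log(m_\beta/m)$. So it suffices to attain a window of order $\beta J_0$.

If $J_0<1$, then (1) does so. Otherwise, run Algorithm 1 with $J=\lfloor J_0\rfloor$ and $R=J\delta$. In this case $\tau\ge\beta^{1/4}$, so $m\ge\beta^{-3}$ and $J\le\Lambda\le m/2$ for small $\beta$. Our choices give
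$$V_\tau\le\delta^2e^{\Lambda/4}e^{\Lambda/4}=O(\beta^{3/2}).$$
For $0\le\epsilon\le R/v$ we have $r=\epsilon v\le R$, and $R/v\le W$ for small $\beta$. By (6), the coverage error on this interval is at most $\beta/3+o(\beta)$, and $\operatorname{dis}(0)=o(1)$. Hence $w_\Delta(\beta,m)\ge R/v\ge\beta J_0/(6C_0v)$. $\square$

### A.5 Proof of Theorem 3

**The distribution.** Put $M=K-1$, and let $X$ be uniform on the unit circle. For $x\ne0$ with polar angle $\vartheta$, define
$$f_y(x)=\eta_y(x)=c_K\cos^{2M}\Big(\frac{\vartheta-2\pi y/K}{2}\Big).$$
We use the following fact twice: the sum of a trigonometric polynomial of degree below $K$ over $K$ equally spaced shifts is constant. It applies to $\cos^{2j}(t/2)$ for $0\le j\le M$. In particular, $c_K$ can be chosen so that $\sum_y\eta_y=1$.

Let $t\in(-\pi,\pi]$ be the angle $\vartheta-2\pi Y/K$, and put $\omega=\cos(t/2)$ and $z=\sin(t/2)$. The label is uniform and independent of $t$. The density of $t$ is $c_K'\omega^{2M}$ for a normalizing constant $c_K'$. So $z$ has density $2c_K'(1-z^2)^{M-1/2}$ on $(-1,1)$.

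**The attack.** The loss depends only on the angle, so the flow stays on the circle. It solves $\dot t=M\tan(t/2)$, that is, $\dot z=Mz/2$. The attack therefore multiplies $z$ by $e^{M\epsilon/2}$, stopping at $|z|=1$.

On $0<|z|<1$, the score is a smooth function of $|z|$ with positive derivative. The threshold corresponding to $|z|=z_0\in(0,1)$ has coverage $P_0(|z|\le e^{-M\epsilon/2}z_0)$. Hence Assumption 1 holds for small enough $W$, with $\kappa>0$. The hypothesis of Proposition 2 holds because $f=\eta$ and $z$ has a density.

**The attacked distribution.** Let $\epsilon\ge0$ and $\delta=e^{M\epsilon}-1$. After the attack, $t$ has an atom at $\pi$ of mass at most $P_0(\omega^2\le\delta)=O(\delta^{M+1/2})$. By a change of variables, the rest of its law has density
$$c_K'(1+\delta)^{-M}\,\omega\,(\omega^2+\delta)^{M-1/2}.$$
Taylor's theorem in $\delta$ gives
$$\omega(\omega^2+\delta)^{M-1/2}=\sum_{j=0}^{M-1}\binom{M-1/2}{j}\delta^j\omega^{2(M-j)}+O(\delta^M).$$
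The remainder is uniform in $t$, because $\omega(\omega^2+\delta')^{-1/2}\le1$ for $\delta'\ge0$.

This expansion has two consequences. First, since $M\ge2$, equation (4) holds with
$$b=M\big((M-\tfrac12)\,\omega^{-2}-M\big)\in L^1(P_0).$$
Second, every term of the sum becomes constant in $\vartheta$ after summing over the labels. So $\mu_\epsilon$ is within $O(\epsilon^M)$ in total variation of a multiple of $\mu_0$. Comparing total masses gives
$$\|\mu_\epsilon-\mu_0\|_{\rm TV}=O(\epsilon^{K-1}).$$

**The window.** The derivation of (7) and (8) used only (4), so both hold here. Since $\|\mu_\epsilon^{\otimes m}-\mu_0^{\otimes m}\|_{\rm TV}\le m\|\mu_\epsilon-\mu_0\|_{\rm TV}$, every procedure satisfies
$$\operatorname{cov}(0)-\operatorname{cov}(\epsilon)=\lambda\epsilon+O(\epsilon^2+m\epsilon^{K-1}).$$
By (8), all sufficiently small $\Delta$ ensure $\lambda\ge\kappa(2+\zeta/2)/(2+\zeta)$. At $\epsilon=(2+\zeta)\beta/\kappa$, the loss of coverage is then at least
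$$(2+\zeta/2)\beta-C\beta^2-Cm\beta^{K-1}.$$
This exceeds $2\beta$ when $\beta$ and $m\beta^{K-2}$ are small enough. So the coverages at $0$ and at $\epsilon$ cannot both lie in the band, which proves the upper bound. The lower bound is (1). $\square$
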